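# A short proof of the relative controllability theorems for linear difference equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of Mazanti's main results on the relative controllability of the equation $x(t)=\sum_{j=1}^N A_jx(t-\Lambda_j)+Bu(t)$ in $\mathbb C^d$, with constant matrices and arbitrary positive delays. These are the Kalman-type criteria for arbitrary, $L^p$, and $\mathcal C^k$ solutions, and the bound $(d-1)\max_j\Lambda_j$ on the minimal controllability time of a system that is relatively controllable in some time. The bound follows from one application of Cramer's rule to the impulse response, with no state augmentation, rational approximation, or power series. For such a system, the argument also shows that the minimal time is a sum of at most $d-\operatorname{rk}B$ delays, repetitions being allowed. The resulting bound $(d-\operatorname{rk}B)\max_j\Lambda_j$ is sharp.

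*2020 Mathematics Subject Classification.* 39A06, 93B05, 93B25, 93C23.

*Keywords.* Relative controllability, difference equations, delays, impulse response, minimal controllability time.

**Notations.** We write $\mathbb N=\{0,1,2,\dots\}$, and $e_1,e_2,\dots$ for canonical basis vectors. For $\mathbf n\in\mathbb N^N$, we set $|\mathbf n|_1=n_1+\dots+n_N$. The extreme components of a real vector $\xi$ are $\xi_{\min}$ and $\xi_{\max}$. Complex $d\times m$ matrices form the space $\mathcal M_{d,m}(\mathbb C)$, shortened to $\mathcal M_d(\mathbb C)$ if $m=d$. The symbols $\operatorname{Ran}$, $\operatorname{rk}$, and $\operatorname{adj}$ stand for range, rank, and adjugate. By Cramer's rule we mean the identity $(\operatorname{adj}H)H=(\det H)\operatorname{Id}_d$, valid for $d\times d$ matrices over any commutative ring.

## 1 Introduction

This paper revisits the relative controllability of the system

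$$
\Sigma(A,B,\Lambda):\qquad x(t)=\sum_{j=1}^N A_jx(t-\Lambda_j)+Bu(t), \tag{1.1}
$$

with state $x(t)\in\mathbb C^d$ and control $u(t)\in\mathbb C^m$. The positive integers $N,d,m$, the matrices $A=(A_1,\dots,A_N)\in\mathcal M_d(\mathbb C)^N$ and $B\in\mathcal M_{d,m}(\mathbb C)$, and the delays $\Lambda=(\Lambda_1,\dots,\Lambda_N)\in(0,+\infty)^N$ are arbitrary and fixed throughout.

Equations of this form arise when hyperbolic PDEs are integrated along characteristics [2, 5], and as the difference part of neutral functional differential equations [8]. Their relative controllability is the possibility of prescribing the vector $x(T)$, rather than a whole history segment. This notion was studied for delays in the control in [4], and for a discrete-time equation with a delay in the state in [6].

The problem was solved for (1.1) by Mazanti [9]. He characterized relative controllability in time $T$ by rank conditions [9, Theorems 3.1 and 3.2]. He then proved that, if it holds for some $T$, the minimal controllability time is at most $(d-1)\Lambda_{\max}$ [9, Theorem 5.4]. This bound is the hardest part of [9]. It is first obtained for commensurable delays, through an augmented system. General delays are then approximated by commensurable ones having the same rational relations up to a given horizon. Two comparison theorems transfer controllability in both directions, and a passage to the limit concludes the proof.

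Later works address approximate and exact controllability in function spaces [1, 3, 7], and two of them are close to ours in method. Chitour, Fueyo, Mazanti, and Sigalotti [1, Lemma 4.6] combine a multivariate Neumann series with Cramer's rule to get a Cayley–Hamilton relation for the coefficients of the solutions. They deduce the bound $d\Lambda_{\max}$ on the approximate and exact controllability times. Fueyo [7, Theorem 4.1] extends that bound by using the adjugate in a convolution algebra, together with a division lemma of Kamen. The use of the adjugate for (1.1) is therefore not new, and neither is the treatment of delays as elements of a commutative ring [10].

Our observation is that Cramer's rule, applied directly to the impulse response $G$ of (1.1), proves the bound of [9] in a few lines for all delays at once. It shows that $G(s)$ is a linear combination of earlier values of $G$ unless $s$ is a sum of at most $d-1$ delays. This replaces the chain of reductions described above and needs none of the series or division arguments of [1, 7]. It also gives stronger conclusions, Corollary 4.3 and Proposition 4.4, which we have not seen in the literature. The comparison theorems of [9, Section 4] are neither used nor reproved here.

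For the rank criteria, we keep the idea from [9] of applying a right inverse on disjoint time windows. The simplification there is that one formula for the control serves in all the function spaces, and no representation of the effect of the initial condition is needed.

The paper is organized as follows. Section 2 collects the elementary facts on solutions, Section 3 proves the criteria, and Section 4 treats the minimal time. No result from the references is used in the proofs, and $\mathbb C$ may be replaced by $\mathbb R$ everywhere.

## 2 Well-posedness and impulse response

We use the notions of solution and of admissible initial condition from [9].

**Definition 2.1.** Let $T>0$, $x_0:[-\Lambda_{\max},0)\to\mathbb C^d$, $u:[0,T]\to\mathbb C^m$, and $k\in\mathbb N$.

(a) A *solution* with initial condition $x_0$ and control $u$ is a function $x:[-\Lambda_{\max},T]\to\mathbb C^d$ that extends $x_0$ and satisfies (1.1) at every point of $[0,T]$.

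(b) The function $x_0$ is *$\mathcal C^k$-admissible* if it is of class $\mathcal C^k$ and, for $0\le i\le k$, the limit $x_0^{(i)}(0^-)$ exists and

$$
x_0^{(i)}(0^-)=\sum_{j=1}^NA_jx_0^{(i)}(-\Lambda_j)+Bw_i\qquad\text{for some }w_i\in\mathbb C^m. \tag{2.1}
$$

**Lemma 2.2.** *Let $T>0$, $p\in[1,+\infty]$, and $k\in\mathbb N$.*

(a) *Each pair $(x_0,u)$ has a unique solution $x$, which depends linearly on $(x_0,u)$. If $x_0$ and $u$ are in $L^p$, so is $x$, and modifying them on null sets modifies $x$ only on a null set.*

(b) *If $x_0$ is $\mathcal C^k$-admissible, then some polynomial control produces a solution of class $\mathcal C^k$.*

*Proof.* Equation (1.1) determines $x$ successively on $[0,\Lambda_{\min})$, $[\Lambda_{\min},2\Lambda_{\min})$, and so on up to time $T$. Each step preserves the properties in (a).

For (b), take $u(t)=\sum_{i=0}^kw_it^i/i!$ and solve (1.1) for all $t\ge0$. The solution is $\mathcal C^k$ on $[-\Lambda_{\max},0)$ and on $[0,\Lambda_{\min})$, and by (2.1) its derivatives of order at most $k$ match at $0$. Hence it is $\mathcal C^k$ on $[-\Lambda_{\max},a)$ for $a=\Lambda_{\min}$. Whenever this holds for some $a>0$, (1.1) shows that $x$ is $\mathcal C^k$ on $[0,a+\Lambda_{\min})$, so it also holds for $a+\Lambda_{\min}$. $\square$

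We next recall the matrix coefficients of [2, 9] and group them by the time at which they act.

**Definition 2.3.** Set $\Xi_0=\operatorname{Id}_d$, $\Xi_{\mathbf n}=0$ for $\mathbf n\in\mathbb Z^N\setminus\mathbb N^N$, and $\Xi_{\mathbf n}=\sum_{j=1}^NA_j\Xi_{\mathbf n-e_j}$ for $\mathbf n\in\mathbb N^N\setminus\{0\}$. The *impulse response* of (1.1) is

$$
G(s)=\sum_{\mathbf n\in\mathbb N^N,\ \Lambda\cdot\mathbf n=s}\Xi_{\mathbf n}B,\qquad s\in\mathbb R.
$$

For $q\in\mathbb N$ and $E\subset\mathbb R$, we set

$$
\mathcal S=\{\Lambda\cdot\mathbf n\mid\mathbf n\in\mathbb N^N\},\qquad
\mathcal S_q=\{\Lambda\cdot\mathbf n\mid\mathbf n\in\mathbb N^N,\ |\mathbf n|_1\le q\},
$$

$$
V(E)=\operatorname{Span}\{G(s)w\mid s\in E,\ w\in\mathbb C^m\}.
$$

Thus $G(\Lambda\cdot\mathbf n)$ is the matrix written $\widehat\Xi^\Lambda_{[\mathbf n]}B$ in [9]. The function $G$ vanishes outside $\mathcal S$, and $\mathcal S$ has finitely many points in each bounded interval. Let $\delta:\mathbb R\to\{0,1\}$ be the indicator function of $\{0\}$. Then

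$$
G(s)-\sum_{j=1}^NA_jG(s-\Lambda_j)=\delta(s)B,\qquad s\in\mathbb R. \tag{2.2}
$$

This is clear for $s\le0$. For $s>0$, it follows by summing the recursion for $\Xi_{\mathbf n}$ over all $\mathbf n\in\mathbb N^N$ with $\Lambda\cdot\mathbf n=s$.

**Proposition 2.4.** *Let $T>0$, and extend $u:[0,T]\to\mathbb C^m$ by zero to negative times. The solution with zero initial condition and control $u$ is*

$$
x(t)=\sum_{s\in\mathcal S}G(s)u(t-s). \tag{2.3}
$$

*In particular, for $t\in[0,T]$, the set of values $x(t)$ reachable from the zero initial condition is $V([0,t])$.*

*Proof.* The sum has finitely many nonzero terms and vanishes for $t<0$. By (2.2),

$$
x(t)-\sum_{j=1}^NA_jx(t-\Lambda_j)=\sum_{s\in\mathbb R}\Big(G(s)-\sum_{j=1}^NA_jG(s-\Lambda_j)\Big)u(t-s)=Bu(t).
$$

The last assertion holds because the vectors $u(t-s)$, $s\in\mathcal S\cap[0,t]$, can be chosen independently. $\square$

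## 3 Criteria for relative controllability

The next two statements are [9, Theorems 3.1 and 3.2], and we prove them together. In both, $x$ is the solution with initial condition $x_0$ and control $u$.

**Theorem 3.1.** *For $T>0$ and $p\in[1,+\infty]$, the following are equivalent.*

(a) *$V([0,T])=\mathbb C^d$.*

(b) *Given any $x_0:[-\Lambda_{\max},0)\to\mathbb C^d$ and $x_1\in\mathbb C^d$, some control $u:[0,T]\to\mathbb C^m$ yields $x(T)=x_1$.*

(c) *For all sufficiently small $\varepsilon>0$, given any $x_0:[-\Lambda_{\max},0)\to\mathbb C^d$ and $x_1:[0,\varepsilon]\to\mathbb C^d$, some control $u:[0,T+\varepsilon]\to\mathbb C^m$ yields $x(T+\cdot)=x_1$ on $[0,\varepsilon]$.*

(d) *For all sufficiently small $\varepsilon>0$, given any $x_0\in L^p((-\Lambda_{\max},0),\mathbb C^d)$ and $x_1\in L^p((0,\varepsilon),\mathbb C^d)$, some control $u\in L^p((0,T+\varepsilon),\mathbb C^m)$ yields $x\in L^p((-\Lambda_{\max},T+\varepsilon),\mathbb C^d)$ and $x(T+\cdot)=x_1$ almost everywhere on $[0,\varepsilon]$.*

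**Theorem 3.2.** *For $T>0$ and $k\in\mathbb N$, the following are equivalent.*

(a) *$V([0,T))=\mathbb C^d$.*

(b) *Given any $\mathcal C^k$-admissible $x_0$ and any $x_1\in\mathbb C^d$, some control $u\in\mathcal C^k([0,T],\mathbb C^m)$ yields $x\in\mathcal C^k([-\Lambda_{\max},T],\mathbb C^d)$ and $x(T)=x_1$.*

(c) *For all sufficiently small $\varepsilon>0$, given any $\mathcal C^k$-admissible $x_0$ and any $x_1\in\mathcal C^k([0,\varepsilon],\mathbb C^d)$, some control $u\in\mathcal C^k([0,T+\varepsilon],\mathbb C^m)$ yields $x\in\mathcal C^k([-\Lambda_{\max},T+\varepsilon],\mathbb C^d)$ and $x(T+\cdot)=x_1$ on $[0,\varepsilon]$.*

*Proof of Theorems 3.1 and 3.2.* In both theorems, (c) implies (b) by taking a constant target and restricting the control to $[0,T]$.

*Necessity of* (a). Take $x_0=0$, so that $x(t)\in V([0,t])$ for $t\ge0$ by Proposition 2.4. In Theorem 3.1, this shows that (b) implies (a). So does (d), applied with constant targets and with $\varepsilon$ so small that $\mathcal S\cap(T,T+\varepsilon]=\emptyset$. In Theorem 3.2, continuity gives $x(T)=\lim_{t\to T^-}x(t)\in V([0,T))$, so (b) implies (a) again.

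*Sufficiency of* (a). Let $F=\mathcal S\cap[0,T]$ for Theorem 3.1 and $F=\mathcal S\cap[0,T)$ for Theorem 3.2. By (a), there are matrices $K_s\in\mathcal M_{m,d}(\mathbb C)$ such that

$$
\sum_{s\in F}G(s)K_s=\operatorname{Id}_d .
$$

Take any $\varepsilon\in(0,1)$ such that distinct points of the finite set $(\mathcal S\cap[0,T+1])\cup\{T\}$ are more than $2\varepsilon$ apart. Let $x_0$ and $x_1$ be as in (c) or (d).

For Theorem 3.1, put $\bar u=0$. For Theorem 3.2, let $\bar u$ be the control from Lemma 2.2(b). Let $\bar x$ be the solution up to time $T+\varepsilon$ with initial condition $x_0$ and control $\bar u$. The error to be corrected is

$$
y=x_1-\bar x(T+\cdot)\qquad\text{on }[0,\varepsilon].
$$

For Theorem 3.1, extend $y$ to $\mathbb R$ by zero. For Theorem 3.2, extend it to a $\mathcal C^k$ function on $\mathbb R$ that vanishes outside $(-\varepsilon,2\varepsilon)$. Define

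$$
v(t)=\sum_{s\in F}K_s\,y(t-T+s),\qquad t\in\mathbb R.
$$

Then $v$ vanishes at negative times, since every $s\in F$ satisfies $s\le T$ in the first case and $s<T-2\varepsilon$ in the second. By linearity and (2.3), the control $u=\bar u+v$ produces the solution

$$
x=\bar x+\sum_{\sigma\in\mathcal S\cap[0,T+1]}G(\sigma)\,v(\cdot-\sigma).
$$

The functions $\bar u$, $\bar x$, and $y$ have the required regularity by Lemma 2.2, and hence so do $u$ and $x$. Finally, for $t\in[0,\varepsilon]$,

$$
x(T+t)-\bar x(T+t)=\sum_{\sigma\in\mathcal S\cap[0,T+1]}\ \sum_{s\in F}G(\sigma)K_s\,y(t+s-\sigma)=y(t),
$$

because $t+s-\sigma\notin(-\varepsilon,2\varepsilon)$ when $\sigma\ne s$. Therefore $x(T+t)=x_1(t)$. $\square$

These criteria justify the following terminology from [9].

**Definition 3.3.** System $\Sigma(A,B,\Lambda)$ is *relatively controllable in time* $T>0$ if $V([0,T])=\mathbb C^d$. When such times exist, their infimum is the *minimal controllability time* $T_{\min}$.

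## 4 Minimal controllability time

We now come to the main argument of the paper. The following statement contains [9, Theorem 5.4].

**Theorem 4.1.** *For every $T\ge0$,*

$$
V([0,T])=V([0,T]\cap\mathcal S_{d-1}). \tag{4.1}
$$

*Consequently, if $\Sigma(A,B,\Lambda)$ is relatively controllable in some time, then $T_{\min}\in\mathcal S_{d-1}$, and in particular $T_{\min}\le(d-1)\Lambda_{\max}$.*

*Proof.* Since translations commute, the ring $\mathbb C[z_1,\dots,z_N]$ acts on functions on $\mathbb R$ by $(z^{\mathbf n}f)(s)=f(s-\Lambda\cdot\mathbf n)$, where $z^{\mathbf n}=z_1^{n_1}\cdots z_N^{n_N}$. With $H=\operatorname{Id}_d-\sum_{j=1}^Nz_jA_j$, equation (2.2) reads $HG=\delta B$. Applying $\operatorname{adj}H$ to both sides gives

$$
(\det H)\,G=(\operatorname{adj}H)(\delta B). \tag{4.2}
$$

The entries of $\operatorname{adj}H$ have total degree at most $d-1$, so the right-hand side vanishes outside $\mathcal S_{d-1}$. The polynomial $\det H$ has constant term $1$, say $\det H=1-\sum_{\mathbf n\ne0}c_{\mathbf n}z^{\mathbf n}$. Hence

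$$
G(s)=\sum_{\mathbf n\ne0}c_{\mathbf n}\,G(s-\Lambda\cdot\mathbf n)\qquad\text{for all }s\notin\mathcal S_{d-1}. \tag{4.3}
$$

The $c_{\mathbf n}$ are scalars, so $\operatorname{Ran}G(s)\subset V([0,s))$ for every positive $s\notin\mathcal S_{d-1}$. Induction along the finite set $\mathcal S\cap[0,T]$, taken in increasing order, gives (4.1).

By (4.1), the set $\{T\ge0\mid V([0,T])=\mathbb C^d\}$ is either empty or of the form $[s,+\infty)$ with $s\in\mathcal S_{d-1}$. The largest element of $\mathcal S_{d-1}$ is $(d-1)\Lambda_{\max}$, which concludes the proof. $\square$

**Remark 4.2.** Relation (4.3) is the counterpart in the time variable of [1, Lemma 4.6]. That lemma states, for real matrices, that $\Xi_{\mathbf l}=\sum_{\mathbf n\ne0}c_{\mathbf n}\Xi_{\mathbf l-\mathbf n}$ whenever $\mathbf l\in\mathbb N^N$ and $|\mathbf l|_1\ge d$. One could also reach (4.3) by multiplying these relations by $B$ and summing over $\Lambda\cdot\mathbf l=s$. Working with $G$ from the start avoids the series expansion, the identification of its coefficients, and this regrouping.

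Theorem 4.1 also shortens the list of matrices needed to test relative controllability.

**Corollary 4.3.** *For any $L\in(0,+\infty)^N$, the following are equivalent.*

(a) *$\Sigma(A,B,\Lambda)$ is relatively controllable in some time.*

(b) *The columns of the matrices $G(\Lambda\cdot\mathbf n)$, for $\mathbf n\in\mathbb N^N$ with $|\mathbf n|_1\le d-1$, span $\mathbb C^d$.*

(c) *The columns of the matrices $G(\Lambda\cdot\mathbf n)$, for $\mathbf n\in\mathbb N^N$ with $L\cdot\mathbf n\le(d-1)L_{\max}$, span $\mathbb C^d$.*

*Proof.* By (4.1), one has $V(E)=V(\mathcal S_{d-1})$ for every bounded set $E\subset[0,+\infty)$ containing $\mathcal S_{d-1}$. Apply this to $E=[0,T]$ with $T$ large and to $E=\{\Lambda\cdot\mathbf n\mid\mathbf n\in\mathbb N^N,\ L\cdot\mathbf n\le(d-1)L_{\max}\}$. $\square$

The equivalence of (a) and (c) is proved in [9, Theorem 5.7] when $L$ satisfies every integer linear relation satisfied by $\Lambda$. That of (a) and (b) is proved in [9, Corollary 5.8] for rationally independent delays. Corollary 4.3 removes both hypotheses. Note that $G(\Lambda\cdot\mathbf n)$ in (b) is still a sum over all multi-indices acting at time $\Lambda\cdot\mathbf n$, whatever their length.

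For a single delay, it is classical that powers of $A_1$ beyond $d-\operatorname{rk}B$ are superfluous in the Kalman condition. This extends to (1.1) by the standard invariance of reachability under feedback (compare [3, Lemma 2.11]).

**Proposition 4.4.** *Assume that $r=\operatorname{rk}B\ge1$. Then $V([0,T])=V([0,T]\cap\mathcal S_{d-r})$ for every $T\ge0$. If $\Sigma(A,B,\Lambda)$ is relatively controllable in some time, then $T_{\min}\in\mathcal S_{d-r}$, and in particular $T_{\min}\le(d-r)\Lambda_{\max}$.*

*Proof.* After a change of basis in $\mathbb C^d$, we may assume that $\operatorname{Ran}B=\{0\}^{d-r}\times\mathbb C^r$. A function $x$ then solves (1.1) for some control if and only if the first $d-r$ components of $x(t)-\sum_jA_jx(t-\Lambda_j)$ vanish at all nonnegative times of its domain. This condition does not involve the last $r$ rows of the $A_j$. By Proposition 2.4, replacing these rows by zero changes none of the spaces $V([0,t])$, $t\ge0$. It therefore changes none of the spaces $V([0,s))=\bigcup_{0\le t<s}V([0,t])$, $s>0$.

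For the modified system, at most $d-r$ rows of $H$ are nonconstant, so the entries of $\operatorname{adj}H$ have total degree at most $d-r$. Thus (4.2) gives $V([0,s])=V([0,s))$ for every positive $s\notin\mathcal S_{d-r}$. The same equality then holds for the original system, and we conclude as in the proof of Theorem 4.1. $\square$

**Example 4.5.** Let $1\le r<d$, $m=r$, and $q=d-r$, and choose any indices $j_1,\dots,j_q\in\{1,\dots,N\}$. Writing components as superscripts, consider the system

$$
x^i(t)=x^{i+1}(t-\Lambda_{j_i})\quad(1\le i\le q),\qquad x^{q+i}(t)=u^i(t)\quad(1\le i\le r).
$$

It has the form (1.1) with $\operatorname{rk}B=r$. Starting from the zero initial condition, with $u$ extended by zero to negative times, one has $x^i(T)=u^1(T-\sigma_i)$ for $i\le q$, where $\sigma_i=\Lambda_{j_i}+\dots+\Lambda_{j_q}$. Since $\sigma_1>\dots>\sigma_q>0$, all components of $x(T)$ can be prescribed when $T\ge\sigma_1$, whereas $x^1(T)=0$ when $T<\sigma_1$. Hence $T_{\min}=\sigma_1$.

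Every sum of exactly $d-r$ delays is thus the minimal time of some system with $\operatorname{rk}B=r$. In particular, the bound $(d-r)\Lambda_{\max}$ is attained for every delay vector $\Lambda$. It is also attained when $r=d$, since then $T_{\min}=0$.

## References

Statements from [1, 3, 7, 9] are numbered as in the arXiv versions.

[1] Y. Chitour, S. Fueyo, G. Mazanti, and M. Sigalotti. Hautus–Yamamoto criteria for approximate and exact controllability of linear difference delay equations. *Discrete Contin. Dyn. Syst.*, 43, 2023. arXiv:2210.13590.

[2] Y. Chitour, G. Mazanti, and M. Sigalotti. Stability of non-autonomous difference equations with applications to transport and wave propagation on networks. *Netw. Heterog. Media*, 11(4):563–601, 2016.

[3] Y. Chitour, G. Mazanti, and M. Sigalotti. Approximate and exact controllability of linear difference equations. *J. Éc. polytech. Math.*, 7:93–142, 2020. arXiv:1708.06175.

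[4] D. H. Chyung. On the controllability of linear systems with delay in control. *IEEE Trans. Automatic Control*, AC-15:255–257, 1970.

[5] K. L. Cooke and D. W. Krumme. Differential-difference equations and nonlinear initial-boundary value problems for linear hyperbolic partial differential equations. *J. Math. Anal. Appl.*, 24:372–387, 1968.

[6] J. Diblík, D. Y. Khusainov, and M. Růžičková. Controllability of linear discrete systems with constant coefficients and pure delay. *SIAM J. Control Optim.*, 47(3):1140–1149, 2008.

[7] S. Fueyo. Left-coprimeness condition for the reachability in finite time of pseudo-rational systems of order zero with an application to difference delay systems. arXiv:2409.12767, 2024.

[8] J. K. Hale and S. M. Verduyn Lunel. *Introduction to functional differential equations*, volume 99 of *Applied Mathematical Sciences*. Springer-Verlag, New York, 1993.

[9] G. Mazanti. Relative controllability of linear difference equations. *SIAM J. Control Optim.*, 55(5):3132–3153, 2017. arXiv:1604.08663.

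[10] E. D. Sontag. Linear systems over commutative rings: a survey. *Ricerche di Automatica*, 7:1–34, 1976.
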